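# A Short Convergence Proof for SILAGE: Update First, Reset Last

Claude

*Autonomous unpublished manuscript*

## Abstract

A training set split into $n$ groups of $m$ samples gives rise to a nested finite sum. The SILAGE method of Sokolov, Condat and Richtárik minimizes such sums with one stored gradient estimate per group and no periodic full gradient. Its nonconvex guarantee was proved through four estimator recursions, two for $m\ge n$ and two for $n>m$, and the latter two need a long case analysis. In this paper we give a short, self-contained proof with the same assumptions, stepsizes and constants. We view an iteration as an update of the whole table followed by the erasure of one error. The erasure changes the Lyapunov function by an explicit amount, which settles the regime $m\ge n$ at once. For $n>m$, the update is a common shift plus an orthogonal projection, and Pythagoras' theorem replaces the case analysis.

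## 1 Introduction

### 1.1 Nested finite sums

When data are stored in blocks, empirical risk minimization takes the form

$$
\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\frac1m\sum_{j=1}^m f_{i,j}(x), \tag{1}
$$

with differentiable, possibly nonconvex $f_{i,j}$. Sokolov, Condat and Richtárik [1] designed SILAGE for this problem. It keeps an estimate of each $\nabla f_i$ and recomputes at most one of them exactly per iteration. Their main result is a stationarity bound with explicit stepsizes, stated as one theorem for $m\ge n$ and one for $n>m$. We reprove both theorems in full.

### 1.2 Related work and contributions

SILAGE combines PAGE [2] with SILVER [3]. To our knowledge, the only earlier proof of its guarantee is the one in [1]. Two styles of analysis are relevant here.

The first bounds each kind of estimator error by its own recursion. One recursion suffices for PAGE [2, 4]. Methods with a table, such as ZeroSARAH [5], use a coupled pair, one for the averaged estimator and one for the individual entries. This template is formalized in [6], and [1] follows it in each regime.

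The second follows a single quadratic form of the whole table. The analysis of SAG [7] does so with forms built from the identity and all-ones matrices, and [8] develops the viewpoint through jump systems. Table updates are interpreted as projections in [9].

Our proof is in the second style. We take the Lyapunov functions from [1] and the closing descent argument from [2]. The splitting of the update into a common shift and a correction on the active groups also appears in [1], as an implementation device. Our contribution is the treatment of the estimator, which is where almost all the work in [1] lies.

- **One reset identity.** We postpone the reset to the end of the iteration and compute its effect on the whole Lyapunov form (Lemma 1). For $m\ge n$, only the additivity of variances is needed beyond this.
- **The shared drift as a projection.** For $n>m$, the correction on the active groups is an orthogonal projection whose mean is a multiple of the centering map. This gives the bias and variance of the update directly (Lemma 3).
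- **No loss of strength.** Both computations are exact identities. The stated stepsizes follow by completing at most one square.

**Table 1.** Ingredients of the estimator analysis.

| | Proof in [1] | This paper |
|---|---|---|
| Recursions per regime | Two coupled inequalities | One identity |
| Conditioning on an entry's update rule | Two or three cases | None |
| Sampling computations | Conditional law of the active set, leave-one-out means, three uses of the finite-population variance formula | Two first moments, (11) and (12) |
| Separate treatment of $n=2$ | Yes | No |
| Uses of Young's inequality | Two | One |

**Terminology.** We write $[n]=\{1,\dots,n\}$. A *table* is a tuple $a=(a_1,\dots,a_n)$ of vectors in $\mathbb R^d$. We set

$$
\bar a:=\frac1n\sum_i a_i,\qquad \langle a,a'\rangle_n:=\frac1n\sum_i\langle a_i,a_i'\rangle,\qquad \|a\|_n^2:=\langle a,a\rangle_n .
$$

Adding a vector to a table means adding it to every entry.

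## 2 Assumptions

The hypotheses are those of [1]. Each is required for all $x,y\in\mathbb R^d$, with constants $L,\delta_1,\delta_2\ge0$.

**Assumption 1 (Lower boundedness).** $f(x)\ge f^{\inf}>-\infty$.

**Assumption 2 (Smoothness of the average).** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$.

**Assumption 3 (Across-group similarity).**

$$
\frac1n\sum_{i}\|\nabla (f_i-f)(x)-\nabla (f_i-f)(y)\|^2\le\delta_1^2\|x-y\|^2 .
$$

**Assumption 4 (Within-group similarity).**

$$
\frac1{nm}\sum_{i,j}\|\nabla (f_{i,j}-f_i)(x)-\nabla (f_{i,j}-f_i)(y)\|^2\le\delta_2^2\|x-y\|^2 .
$$

## 3 SILAGE Algorithm and Convergence Results

Fix a stepsize $\gamma>0$, a probability $p\in(0,1]$, a batch size $b\in[n]$, and arbitrary $x^0,g_1^0,\dots,g_n^0\in\mathbb R^d$. Iteration $t$ turns the table $(g_i^t)$ into $(g_i^{t+1})$ as follows.

1. **Step.** Set $x^{t+1}=x^t-\gamma g^t$, where $g^t=\frac1n\sum_i g_i^t$.
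2. **Sample.** Draw an anchor $k$ and an active set $S$ uniformly among all pairs with $k\in S\subseteq[n]$ and $|S|=b$. Independently, draw i.i.d. uniform $j_1,\dots,j_n\in[m]$. Let $\Delta_i=\nabla f_{i,j_i}(x^{t+1})-\nabla f_{i,j_i}(x^t)$, which is evaluated only for $i\in S$.
3. **Update.** Add $\Delta_i$ to each entry $i\in S$. Add the shared drift $\frac1b\sum_{l\in S}\Delta_l$ to every other entry.
4. **Reset.** With probability $p$, independently of all else, overwrite entry $k$ by $\nabla f_k(x^{t+1})$.

Algorithm 1 of [1] is the case $b=n$. Algorithm 2 of [1] is the case $p=1$, with $b=b_{\rm grp}$. There the anchor is drawn first and then $b-1$ further groups, which makes all pairs $(k,S)$ equally likely. Both algorithms skip the update of an entry that is about to be overwritten, which does not affect the result.

Let $\tilde x^T$ be drawn uniformly from $x^0,\dots,x^T$. The conclusion of both theorems is

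$$
\mathbb E\|\nabla f(\tilde x^T)\|^2\le\frac{2\Psi^0}{\gamma(T+1)}\qquad\text{for all }T\ge0. \tag{2}
$$

### 3.1 Convergence in the $m\ge n$ regime

**Theorem 1** (Theorem 1 of [1]). *Let $m\ge n$, $b=n$ and $p\in(0,1]$, and let Assumptions 1, 2 and 4 hold. If*

$$
0<\gamma\le\Big(L+\delta_2\sqrt{\tfrac{n-p}{np}}\Big)^{-1},
$$

*then (2) holds with*

$$
\Psi^0=f(x^0)-f^{\inf}+\frac{\gamma n}{4p}\|g^0-\nabla f(x^0)\|^2+\frac{\gamma}{4np}\sum_i\|g_i^0-\nabla f_i(x^0)\|^2 .
$$

For $p=n/m$, an iteration costs at most $3n$ component gradients on average. With the largest stepsize, the right side of (2) is at most $\epsilon$ after $O\big((nL+\sqrt{nm}\,\delta_2)\Psi^0/\epsilon\big)$ expected evaluations, as in [1].

### 3.2 Convergence in the $n>m$ regime

**Theorem 2** (Theorem 2 of [1]). *Let $n>m$, $p=1$ and $b\in[n]$, and let Assumptions 1–4 hold. If*

$$
0<\gamma\le\Bigg(L+\sqrt{\delta_1^2\,\frac{(n-b)(5n+4)}{n-1}+\delta_2^2\,\frac{n^2+2n-7b+4b^2}{2bn}}\Bigg)^{-1},
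$$

*then (2) holds with*

$$
\Psi^0=f(x^0)-f^{\inf}+\frac{\gamma n}{4}\|g^0-\nabla f(x^0)\|^2+\frac{\gamma}{n}\sum_i\|g_i^0-\nabla f_i(x^0)\|^2 .
$$

For $b=m$, an iteration costs at most $3m$ component gradients. This gives the complexity $O\big((mL+m\sqrt{n-m}\,\delta_1+\sqrt{nm}\,\delta_2)\Psi^0/\epsilon\big)$ of [1].

Appendices A–C contain the complete proofs. The only outside fact they use is the standard quadratic upper bound for $L$-smooth functions.

## 4 Additional Results

The same identities, with different weights, give the two linear rates that [1] proves under the Polyak–Łojasiewicz condition. Appendix D records this. It is not needed for Theorems 1 and 2.

## A Auxiliary results

Let $e^t$ be the table of errors $e_i^t=g_i^t-\nabla f_i(x^t)$, so that $\bar e^t=g^t-\nabla f(x^t)$. For a weight $c\ge1$, we measure tables by

$$
V(a):=n\|\bar a\|^2+c\|a\|_n^2 .
$$

Write $\mathbb E_t$ for expectation given all draws before iteration $t$. These draws determine $x^t$, $x^{t+1}$ and $e:=e^t$. Put

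$$
D_i:=\nabla f_i(x^{t+1})-\nabla f_i(x^t),\qquad u:=D-\bar D,\qquad \xi:=\Delta-D,\qquad \sigma^2:=\mathbb E_t\|\xi\|_n^2 .
$$

Under $\mathbb E_t$, the table $u$ is fixed and $\bar u=0$. The $\xi_i$ are centered, mutually independent, and independent of $(k,S)$. Assumptions 3 and 4 give, respectively,

$$
\|u\|_n^2\le\delta_1^2\|x^{t+1}-x^t\|^2,\qquad \sigma^2\le\delta_2^2\|x^{t+1}-x^t\|^2 . \tag{3}
$$

Finally, let $v$ be the table of errors at $x^{t+1}$ after the update and before the reset.

**Lemma 1 (Reset identity).**

$$
\mathbb E_tV(e^{t+1})=\mathbb E_t\Big[V(v)-2p\langle\bar v,v_k\rangle-\frac{p(c-1)}{n}\|v_k\|^2\Big]. \tag{4}
$$

*Proof.* A reset replaces $v_k$ by $0$. This changes $V$ by

$$
n\Big\|\bar v-\frac{v_k}{n}\Big\|^2-n\|\bar v\|^2-\frac cn\|v_k\|^2=-2\langle\bar v,v_k\rangle-\frac{c-1}{n}\|v_k\|^2 ,
$$

and it happens with probability $p$, independently of $(v,k)$. ∎

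The next lemma is the descent argument of PAGE [2, 4].

**Lemma 2 (Descent).** *Let Assumptions 1 and 2 hold. Suppose that $A\ge0$ and that $W^t$, a fixed positive multiple of $V(e^t)$, satisfies*

$$
\mathbb E_tW^{t+1}\le W^t-\|\bar e^t\|^2+A\|x^{t+1}-x^t\|^2\qquad\text{for all }t. \tag{5}
$$

*If $\gamma(L+\sqrt A)\le1$, then (2) holds with $\Psi^t:=f(x^t)-f^{\inf}+\frac\gamma2W^t$.*

*Proof.* Smoothness and the identity $2\langle\nabla f(x^t),g^t\rangle=\|\nabla f(x^t)\|^2+\|g^t\|^2-\|\bar e^t\|^2$ give

$$
f(x^{t+1})\le f(x^t)-\frac\gamma2\|\nabla f(x^t)\|^2+\frac\gamma2\|\bar e^t\|^2-\frac\gamma2(1-L\gamma)\|g^t\|^2 .
$$

Adding $\gamma/2$ times (5), we get

$$
\mathbb E_t\Psi^{t+1}\le\Psi^t-\frac\gamma2\|\nabla f(x^t)\|^2-\frac\gamma2(1-L\gamma-A\gamma^2)\|g^t\|^2 . \tag{6}
$$

The last term can be dropped, because $A\gamma^2\le\gamma\sqrt A\le1-L\gamma$. Take expectations, sum over $t=0,\dots,T$, and use $\Psi^{T+1}\ge0$. ∎

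## B SILAGE, case $m\ge n$

### Proof of Theorem 1

For $b=n$ we have $v=e+\xi$, and $k$ is independent of $v$. Averaging over $k$ in (4) therefore turns $\langle\bar v,v_k\rangle$ into $\|\bar v\|^2$ and $\|v_k\|^2$ into $\|v\|_n^2$. Since $\mathbb E_t\|\bar v\|^2=\|\bar e\|^2+\sigma^2/n$ and $\mathbb E_t\|v\|_n^2=\|e\|_n^2+\sigma^2$,

$$
\mathbb E_tV(e^{t+1})=V(e)-2p\|\bar e\|^2-\frac{p(c-1)}n\|e\|_n^2+(c+1)\frac{n-p}{n}\sigma^2 . \tag{7}
$$

Take $c=1$. By (3), $W^t=V(e^t)/(2p)$ satisfies (5) with $A=\frac{n-p}{np}\delta_2^2$. Lemma 2 gives the theorem. ∎

## C SILAGE, case $n>m$

Here $p=1$ and $n\ge2$. Put $\theta:=\frac{n-b}{n-1}\in[0,1]$. For a table $a$, let $\bar a_S:=\frac1b\sum_{i\in S}a_i$ and

$$
(Pa)_i:=\begin{cases}a_i-\bar a_S,&i\in S,\\ 0,&i\notin S.\end{cases}
$$

The map $P$ is the orthogonal projection onto the tables that vanish outside $S$ and have mean zero.

The update adds $\bar\Delta_S+P\Delta$ to the estimates, while the true gradients move by $D$. Since $\Delta=\bar D+u+\xi$ and $P$ annihilates constant tables,

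$$
v=e+z+r,\qquad z:=\bar u_S+\bar\xi_S\in\mathbb R^d,\qquad r:=P\xi-(u-Pu). \tag{8}
$$

We have $\bar r=0$, so $\bar v=\bar e+z$. We also have $v_k=e_k+\xi_k$, because $k\in S$.

### Key moment lemma

**Lemma 3.** *The shift $z$ and the remainder $r$ satisfy*

$$
\mathbb E_tz=0,\qquad \mathbb E_t\langle z,v_k\rangle=\frac{\theta\langle e,u\rangle_n+\sigma^2}{b},\qquad \mathbb E_t\|z\|^2=\frac{\theta\|u\|_n^2+\sigma^2}{b}, \tag{9}
$$

$$
\mathbb E_tr=-\theta u,\qquad \mathbb E_t\|r\|_n^2=\theta\|u\|_n^2+\frac{b-1}{n}\sigma^2 . \tag{10}
$$

*Proof.* Given $k$, every other index lies in $S$ with probability $\frac{b-1}{n-1}=1-\theta$. As $\sum_{l\ne k}u_l=-u_k$ and the $\xi_l$ are centered,

$$
\mathbb E_t[z\mid k,j_k]=\frac{u_k+\xi_k-(1-\theta)u_k}{b}=\frac{\theta u_k+\xi_k}{b}. \tag{11}
$$

Averaging (11) gives the first formula in (9), and pairing it with $v_k=e_k+\xi_k$ gives the second. Given $S$ and $\xi$, the anchor is uniform on $S$, so $\mathbb E_t\|z\|^2=\mathbb E_t\langle z,u_k+\xi_k\rangle$. Pairing (11) with $u_k+\xi_k$ thus gives the third.

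Next, $(Pa)_i=\frac1b\sum_{l\ne i}\mathbf 1\{i,l\in S\}(a_i-a_l)$, and each indicator has mean $\frac bn(1-\theta)$. Hence, for every fixed table $a$,

$$
\mathbb E_t[Pa]=(1-\theta)(a-\bar a). \tag{12}
$$

In particular $\mathbb E_tr=-\theta u$. By Pythagoras' theorem,

$$
\|r\|_n^2=\langle u,u-Pu\rangle_n+\langle\xi,P\xi\rangle_n .
$$

By (12), the first term has mean $\theta\|u\|_n^2$. Since $S$ is independent of $\xi$, the second has mean $(1-\theta)\,\mathbb E_t\big[\|\xi\|_n^2-\|\bar\xi\|^2\big]=(1-\theta)(1-\frac1n)\sigma^2=\frac{b-1}n\sigma^2$. ∎

### Proof of Theorem 2

By (8), $\bar r=0$ and $\mathbb E_tz=0$, the three terms in (4) are

$$
\begin{aligned}
\mathbb E_tV(v)&=V(e)+(n+c)\,\mathbb E_t\|z\|^2+2c\langle e,\mathbb E_tr\rangle_n+c\,\mathbb E_t\|r\|_n^2,\\
\mathbb E_t\langle\bar v,v_k\rangle&=\|\bar e\|^2+\mathbb E_t\langle z,v_k\rangle,\\
\mathbb E_t\|v_k\|^2&=\|e\|_n^2+\sigma^2 .
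\end{aligned}
$$

Substituting Lemma 3 gives the identity

$$
\begin{aligned}
\mathbb E_tV(e^{t+1})=V(e)&-2\|\bar e\|^2-\frac{c-1}{n}\|e\|_n^2-2\theta\Big(c+\frac1b\Big)\langle e,u\rangle_n\\
&+\theta\Big(\frac{n+c}{b}+c\Big)\|u\|_n^2+\Big(\frac{n+c-2}{b}+\frac{cb-2c+1}{n}\Big)\sigma^2 .
\end{aligned} \tag{13}
$$

The coefficient of $\sigma^2$ is at least $(n-1+c(b-1))/n>0$, because $b\le n$.

Take $c=4$. Completing the square and using $b\ge1$ and $\theta\le1$,

$$
-\frac3n\|e\|_n^2-2\theta\Big(4+\frac1b\Big)\langle e,u\rangle_n\le\frac{25}{3}\,n\theta^2\|u\|_n^2\le9n\theta\|u\|_n^2 .
$$

Also $\frac{n+4}{b}+4\le n+8$. Hence $W^t=V(e^t)/2$ satisfies

$$
\mathbb E_tW^{t+1}\le W^t-\|\bar e\|^2+\theta(5n+4)\|u\|_n^2+\frac{n^2+2n-7b+4b^2}{2bn}\,\sigma^2 .
$$

By (3), this gives (5) with $A$ equal to the quantity under the square root in Theorem 2. Lemma 2 finishes the proof. ∎

## D Analysis under the Polyak–Łojasiewicz condition

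The following statement combines the two linear rates in the appendix of [1], with the same constants.

**Theorem 3.** *Let $f^\star=\inf f$, and suppose that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for some $\mu>0$ and all $x$. In the setting of Theorem 1, put*

$$
c=2,\qquad \rho=\frac p{2n},\qquad A=\frac{2(n-p)}{np}\,\delta_2^2 .
$$

*In the setting of Theorem 2, put*

$$
c=12,\qquad \rho=\frac1{3n},\qquad A=\frac23\Big[\theta\Big(\frac{2n}b+24(n+1)\Big)\delta_1^2+\Big(\frac{n+10}{b}+\frac{12b-23}{n}\Big)\delta_2^2\Big].
$$

*In either case, replace the stepsize condition by $0<\gamma\le\min\{(L+\sqrt A)^{-1},\rho/\mu\}$. Then, for all $T\ge0$,*

$$
\mathbb E[f(x^T)-f^\star]\le(1-\gamma\mu)^T\Big(f(x^0)-f^\star+\frac{\gamma}{3p}V(e^0)\Big).
$$

*Proof.* Let $W^t=\frac2{3p}V(e^t)$. We first show that

$$
\mathbb E_tW^{t+1}\le(1-\rho)W^t-\|\bar e\|^2+A\|x^{t+1}-x^t\|^2 . \tag{14}
$$

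In the first setting, this is (7) multiplied by $\frac2{3p}$, together with (3).

In the second, complete the square in (13) using only $-\frac7n\|e\|_n^2$. The cost is $\frac n7\theta^2(12+\frac1b)^2\|u\|_n^2\le n\theta(24+\frac1b)\|u\|_n^2$. With (3), this leaves

$$
\mathbb E_tV(e^{t+1})\le V(e)-2\|\bar e\|^2-\frac4n\|e\|_n^2+\frac32A\|x^{t+1}-x^t\|^2 .
$$

Since $\rho V(e)=\frac13\|\bar e\|^2+\frac4n\|e\|_n^2$, multiplying by $\frac23$ gives (14).

Now take $f^{\inf}=f^\star$ and use (14) in place of (5) in the derivation of (6). We obtain

$$
\mathbb E_t\Psi^{t+1}\le\Psi^t-\frac\gamma2\|\nabla f(x^t)\|^2-\rho\,\frac\gamma2W^t\le(1-\gamma\mu)\Psi^t ,
$$

and iterating proves the claim. ∎
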